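# The Exact Delay of Online Detection of Vanishing Factors in Matrix-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the disappearance of a factor from a large matrix factor model can be detected online. Monitors based on rolling eigenvalues wait for about one full window, whose length diverges. We show that a bounded number of observations is enough, and we find the smallest such number. For pervasive factors it is determined by the codimension of an algebraic variety. For factors of unequal strength it is determined by a maximum-weight basis of the associated matroid, which we obtain in closed form for losses of row and column factors. One monitoring scheme attains the optimum under serial dependence and heavy tails, without requiring consistent estimates of the loadings. No stopping rule can save even one observation. We also find the exact cost of guarding a row monitor against changes in the column loadings, and the optimal detection probability at the horizons where the delay jumps.

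## 1 Introduction

Consider $p_1\times p_2$ observations which follow the two-way factor model
$$X_t=RF_tC'+E_t, \tag{1.1}$$
with $k_1\times k_2$ factor matrix $F_t$, loadings $R$ and $C$, and idiosyncratic term $E_t$. He, Kong, Trapani and Yu (2021), henceforth HKTY, monitor (1.1) through the eigenvalues of a projected second moment matrix, computed on a rolling window of length $m\to\infty$. Their Section 4.1 treats the disappearance of row factors, and both of their applications report a vanishing factor.

Such a break is awkward for a rolling eigenvalue. While a fixed fraction of the window predates the break, the $k_1$-th eigenvalue keeps the order that it has under the null. HKTY's guarantee therefore takes effect about $m$ periods after the break. How many observations are really needed?

Suppose that the factors are pervasive, that $\ell$ row factors vanish, and that monitoring lasts $T=(p_1p_2)^{h/2+o(1)}$ periods, with $h>0$. For continuously distributed factors, we show that the answer is
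$$n^*=\left\lfloor \frac{k_1-\ell+h/\ell}{k_2}\right\rfloor+1, \tag{1.2}$$
provided that the fraction is not an integer. With $k_1=k_2=3$ and $p_1=p_2=p$, the loss of one row factor takes exactly two observations to detect whenever $p\ll T\ll p^4$.

### 1.1 Literature review

Barigozzi and Trapani (2020) introduce eigenvalue monitoring for vector factor models, with delays of order at least $m^{1/2}$. Xie, Xie and Moustakides (2018) study emerging and switching subspaces. Zhang, Cen and Cho (2026) and Cen and Cho (2026) treat multiple breaks in tensor and matrix series offline, and the former also identify the mode which has changed.

The closest statistical idea is in Duan, Bai and Han (2023) and Bai, Duan and Han (2024). They exploit the near singularity of the second moment matrix of estimated factors to date breaks and to gain power. Their analysis is in-sample, with long regimes on both sides of the break.

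Classical sequential theory (Lorden, 1971; Lai, 1998) gives the optimal delay to first order, for fixed distributions, as the delay diverges. Here the information per observation diverges, and the cost of not knowing which factor has vanished is of the same order as the delay. Our lower bounds use a change of measure in the manner of Lai (1998). The criterion of Section 4.2 extends one studied for a single observation by Moustakides (2014).

On the geometric side, the codimension of low-rank matrices is an error exponent in Zheng and Tse (2003), and Wongkew (1993) bounds the volume of isotropic tubes around varieties. Király, Theran and Tomioka (2015) use algebraic matroids in matrix completion. Our Lemma B.1 adapts Vitushkin's cell-counting argument (see Yomdin and Comte, 2004) to cells with unequal sides.

### 1.2 Contributions and structure of the paper

We make three contributions. First, we reduce the delay for vanishing factors from a diverging window length to its exact minimax value, which to our knowledge was unknown even for vector factor models. Second, we do so for every linear pattern of loss and for unequal factor strengths. This includes breaks which leave both $k_1$ and $k_2$ unchanged. Third, for row losses we solve two finer problems, in which $C$ may change or the horizon is critical.

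Section 2 defines and computes the quantity which governs the delay. Section 3 gives the monitoring scheme and its optimality. Section 4 contains the extensions, Section 5 evaluates the formulas, and Section 6 concludes. Further assumptions and all proofs are in the Appendix.

We write $\lambda_i(\cdot)$ and $\sigma_i(\cdot)$ for eigenvalues and singular values in decreasing order, set to zero beyond the size of the matrix. The norm $\|\cdot\|$ is the Frobenius norm, and $x\wedge y=\min(x,y)$. Positive constants $c_0,c_1$ may vary between lines. Limits are taken along a sequence of models with $k_1,k_2\ge1$ fixed and known.

## 2 Model setup and geometric preliminaries

The training sample has dates $-m<t\le0$, and monitoring covers $1\le t\le T$. After rotating the factors, we may take
$$R=Q_1\operatorname{diag}(\rho_1,\dots,\rho_{k_1}),\qquad C=Q_2\operatorname{diag}(\gamma_1,\dots,\gamma_{k_2}),$$
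where $Q_1,Q_2$ have orthonormal columns and both sequences are positive and non-increasing. The *strength* of entry $(i,j)$ of $F_t$ is $s_{ij}=\rho_i\gamma_j$, and $s_{\min}=s_{k_1k_2}$. Pervasive factors have $s_{ij}\asymp\sqrt{p_1p_2}$.

**Assumption 1.** $T\to\infty$ and $T\le s_{\min}^{c_0}$.

A *pattern* is a fixed proper linear subspace $\mathcal L$ of $\mathbb R^{k_1\times k_2}$. A break of pattern $\mathcal L$ occurs at $t^*$ if the model follows its no-break law up to $t^*$, and
$$F_t\in A\mathcal LB'\quad\text{for } t>t^*, \tag{2.1}$$
for some unknown invertible $A$ and $B$. These matrices express that we do not know which combinations of factors will be lost.

Our main examples are the following.

- $\mathcal L_{a,b}$ consists of the matrices supported on the upper left $a\times b$ block, so that $a$ row factors and $b$ column factors survive. The alternative of HKTY is $b=k_2$.
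- $\mathcal L_\circ$ consists of the matrices whose entry $(k_1,k_2)$ is zero, so that one row–column interaction is lost. If $k_1,k_2\ge2$, this need not change either factor number.

Any $n$ post-break factor matrices form a point of
$$\mathcal M_n=\{(AL_1B',\dots,AL_nB'):\ L_u\in\mathcal L,\ A,B\text{ invertible}\}\subset\mathbb R^N,\qquad N=nk_1k_2 .$$
Index the coordinates by $e=(i,j,u)$ and put $s_e=s_{ij}$. Call a set $I$ of coordinates *free* if no non-zero polynomial in these coordinates vanishes on $\mathcal M_n$.

By the Jacobian criterion, $I$ is free if and only if the corresponding rows of the Jacobian of the parametrisation are linearly independent at some point, and then they are so at almost every point (Rosen, Sidman and Theran, 2020). The free sets thus form a matroid. All maximal free sets have the same size $N-d_n$, where $d_n$ is the codimension of $\mathcal M_n$. Define
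$$V_n=\min_{I\text{ free}}\ \prod_{e\notin I}s_e . \tag{2.2}$$
Informally, a maximal free set of entries is spent on locating the point in $\mathcal M_n$. Each remaining entry is then a check, which unbroken data pass with probability about $1/s_e$. If all strengths equal $s$, then $V_n=s^{d_n}$.

**Lemma 1.** *For every pattern, $d_n\ge n-k_1^2-k_2^2$. Moreover, $V_{n+1}\ge s_{\min}V_n$ whenever $d_{n+1}>0$.*

**Theorem 1.** *(i) For $\mathcal L_{a,b}$ with $a,b\ge1$, let $a_n=a\wedge nb$ and $b_n=b\wedge na$. Then*
$$d_n=n(k_1k_2-ab)-a_n(k_1-a)-b_n(k_2-b),$$
$$V_n=\frac{\prod_{i>a\text{ or }j>b}s_{ij}^{\,n}}{\prod_{i>a}\prod_{l=1}^{a_n}s_{i,\lceil l/n\rceil}\ \prod_{j>b}\prod_{l=1}^{b_n}s_{\lceil l/n\rceil,j}} .$$
*In particular, if $b=k_2$ and $\ell=k_1-a$, then $d_n=\ell(nk_2-a)_+$.*

*(ii) For $\mathcal L_\circ$, we have $d_n=(n-k_1-k_2+2)_+$ and $V_n=s_{\min}^{d_n}$.*

## 3 Online changepoint detection

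### 3.1 Monitoring scheme

Let $\widehat Q_1$, $\widehat Q_2$ and $\widehat s_{ij}$ be computed from the training sample. For pervasive factors one can set $\widehat s_{ij}=\sqrt{p_1p_2}$. We project on both sides and measure the distance of the last $n$ observations from $\mathcal M_n$:
$$Z_t=\widehat Q_1'X_t\widehat Q_2,\qquad D_{n,t}=\operatorname{dist}\big((Z_{t-n+1},\dots,Z_t),\mathcal M_n\big).$$
For $\mathcal L_{a,b}$, the squared distance may be replaced by
$$\lambda_{a+1}\Big(\sum_{u=t-n+1}^tZ_uZ_u'\Big)+\lambda_{b+1}\Big(\sum_{u=t-n+1}^tZ_u'Z_u\Big). \tag{3.1}$$

Fix a finite list of patterns, an integer $\bar n$, and a sequence $\eta\to0$, such as $1/\ln T$. Let $\widehat V_n$ be (2.2) evaluated at $\widehat s_{ij}$. The scheme stops at the first date $\widehat t$ at which, for some listed pattern and some $n\le\bar n\wedge t$,
$$(1+D_{n,t})^{d_n}\le\eta\,\widehat V_n/T. \tag{3.2}$$

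We need two conditions, stated in Appendix A. Assumption A1 asks that the factors have a suitably bounded density before the break. Assumption A2 asks that, on an event $\mathcal E$ of probability tending to one, the estimated loading spaces are not nearly orthogonal to the true ones and the $\widehat s_{ij}$ have the right order. It also asks that the projected noise is tight.

**Theorem 2.** *Let Assumptions 1, A1 and A2 hold.*

*(i) If there is no break, $P(\widehat t\le T)\le c_0\eta+P(\mathcal E^c)\to0$.*

*(ii) Under a break of a listed pattern, if $n\le\bar n$ and $\eta V_n/T\to\infty$, then*
$$P(t^*<\widehat t\le t^*+n)\to1,$$
*uniformly in $0\le t^*\le T-n$, in $A$ and $B$, and in the post-break factors.*

Whenever $V_n/T\to\infty$, part (ii) applies if $\eta$ vanishes slowly enough.

### 3.2 Optimality

For lower bounds it suffices to consider a submodel, which we call the *Gaussian benchmark*. The loadings are known, and the entries of $E_t$ and of the pre-break $F_t$ are independent $N(0,1)$. After the break, $F_t=AL_tB'$, where the $L_t$ are independent standard Gaussian elements of $\mathcal L$. The pair $(A,B)$ is drawn once, independently, from any fixed law with a density. Write $P_{t^*}$ for the resulting law, and $P_\infty$ for the law with no break.

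**Theorem 3.** *In the Gaussian benchmark, let Assumption 1 hold, fix $n$, and suppose that $V_n/T\to0$. Then*
$$\sup_{\widetilde t}\ \frac1{T-n+1}\sum_{t^*=0}^{T-n}P_{t^*}(t^*<\widetilde t\le t^*+n)\to0,$$
*where the supremum is over all stopping rules, including randomised ones.*

Thus, for most break dates, a rule with false alarm probability $\alpha$ is still silent $n$ periods after the break with probability at least $1-\alpha-o(1)$. The law of $(A,B)$ may be concentrated in any fixed small neighbourhood, so approximate knowledge of the direction of the loss does not help.

The minimax delay is therefore **the first $n$ at which $V_n$ overtakes $T$**. By Lemma 1 this $n$ is bounded, and at most one value of $n$ can have $V_n\asymp T$. For pervasive factors and a row loss, the condition reads $\ell(nk_2-k_1+\ell)>h$, which gives (1.2).

## 4 Extension and discussion

### 4.1 Changes in the column loadings

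HKTY argue that their row monitor remains valid when $C$ changes. At the optimal speed this protection can have a cost, because a single observation of low rank can be explained by the loss of either a row or a column factor.

Let $R'R=p_1I$, $C'C=p_2I$ and $s=\sqrt{p_1p_2}$. During monitoring, replace $C$ by an unknown deterministic sequence $C_t$ which changes value at most $J$ times and is otherwise arbitrary. These changes must not cause an alarm. Let
$$T=s^{h+o(1)},\qquad J=s^{g+o(1)},\qquad 0<g\le h .$$
Fix $1\le a<k_1$, and put $\ell=k_1-a$ and $r_0=a\wedge k_2$. Call a break of pattern $\mathcal L_{a,k_2}$ *regular* if $k_2\le t^*\le T-n$, if $C_t=C$ for $t>t^*-k_2$, and if $1/\sigma_{r_0}(F_t)$ is tight after the break.

**Theorem 4.** *(i) Let Assumptions A1 and A2 hold. Suppose that the no-break factors and the projected noise have uniformly bounded moments of each order. If*
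$$\ell(nk_2-a)>h\quad\text{and}\quad \ell(nr_0-a)>g, \tag{4.1}$$
*then there is a rule whose false alarm probability vanishes uniformly in $(C_t)$, and which stops in $(t^*,t^*+n]$ with probability tending to one under every regular break.*

*(ii) Suppose that either inequality in (4.1) is strictly reversed. Then, in the Gaussian benchmark, for every rule there are loadings $(C_t)$ and regular breaks along which the probability of stopping in $(t^*,t^*+n]$ tends to zero.*

Protection is free when $a\ge k_2$. When $a<k_2$, and away from the boundary cases, the optimal delay becomes
$$\max\Big\{n^*,\ \Big\lfloor\frac{g}{a\ell}\Big\rfloor+2\Big\}.$$

### 4.2 Detection delay at a critical horizon

We now treat the case excluded from (1.2). Take the Gaussian benchmark with all strengths equal to $s$, but let the break multiply the standard Gaussian factors on the left by an unknown orthogonal projection $\Pi$ of rank $a$, where $1\le a<k_1$. Put $\ell=k_1-a$, $\nu=nk_2>a$ and $d=\ell(\nu-a)$. Using independent chi-square variables, define
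$$\Lambda=2^{a\ell/2}\prod_{j=1}^{\ell}\frac{\Gamma((a+j)/2)}{\Gamma(j/2)}\cdot e^{-\chi^2_d/2}\prod_{i=1}^a\big(\chi^2_{\nu-i+1}\big)^{-\ell/2}.$$

**Theorem 5.** *Let $s\to\infty$, $T/s^d\to\kappa\in(0,\infty)$ and $\alpha\in(0,1)$. Then*
$$\sup_{\widetilde t:\,P_\infty(\widetilde t\le T)\le\alpha}\ \ \inf_{0\le t^*\le T-n,\ \Pi}\ P_{t^*,\Pi}\big(\widetilde t\le t^*+n\mid\widetilde t>t^*\big)\ \to\ P(\Lambda>v),$$
*where $v$ is the unique solution of $\kappa\,E[\Lambda^{-1}1\{\Lambda>v\}]=-\ln(1-\alpha)$.*

The limit lies strictly between zero and one. By Theorem 2, one further observation raises it to one.

### 4.3 Fading factors and the role of the density

A factor may fade without vanishing. Suppose that $s_{ij}\asymp s$, and that after the break $F_t=AL_tB'+\theta U_t$, with $\theta\to0$ and $U_t$ tight. In the benchmark, let the $U_t$ be independent standard Gaussian matrices. Then Theorems 2(ii) and 3 hold with $(s\wedge\theta^{-1})^{d_n}$ in place of $V_n$, and the rule (3.2) needs no change. Indeed, $D_{n,t^*+n}=O_P(1+s\theta)$, while in Lemma B.2 the post-break noise has standard deviation $(\theta^2+s_e^{-2})^{1/2}$.

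Assumption A1 is not made by HKTY, and some condition of its kind is necessary for a bounded delay. Take independent Gaussian factors whose last row is set to zero with probability $1/2$ at each date before the break, and at every date after it. The likelihood ratio of $n$ post-break observations is at most $2^n$. The average in Theorem 3 is then at most $n2^n/(T-n+1)$, so the delay is at least $(1-o(1))\log_2T$.

## 5 Numerical illustration

The table evaluates the optimal delay for pervasive factors with $k_1=k_2=3$. The entries come from the asymptotic formulas; we report no simulations.

| Break | Exponent which must exceed $h$ | $h=0.5$ | $h=1.5$ | $h=4.5$ |
|---|---|---|---|---|
| One row factor | $3n-2$ | 1 | 2 | 3 |
| Two row factors | $6n-2$ | 1 | 1 | 2 |
| One row and one column factor | $5n-4$ | 1 | 2 | 2 |
| One interaction | $n-4$ | 5 | 6 | 9 |
| One row factor, $C_t$ unrestricted ($g=h$) | $2n-2$ | 2 | 2 | 4 |
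| Three of nine factors in a vector model | $3n-18$ | 7 | 7 | 8 |

The last line is what the first problem becomes if the data are vectorised and the two-way structure is ignored. For the sample sizes of HKTY's main simulation design, $2\ln T/\ln(p_1p_2)$ lies between $1$ and $1.5$. Formula (1.2) then gives two observations for one lost row factor, while their windows contain 50 to 100.

## 6 Conclusions

A vanishing factor confines the next few factor matrices to an algebraic variety. It becomes detectable exactly when unbroken data would be unlikely to approach that variety at any time in the monitoring horizon. This gives an integer optimal delay, which for row and column losses is attained by eigenvalues of small matrices on very short windows. We have not calibrated the constant in Theorem 2(i) for finite samples. Theorems 4 and 5 cover row losses with equal strengths, and their extension to other patterns remains open.

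## Appendix A Further assumptions

Let $\mathcal G$ be generated by the training sample and all the $E_t$. For a density $f$ on $\mathbb R^N$, put
$$|f|_*=\sum_{z\in\mathbb Z^N}\ \sup_{z+[0,1]^N}f .$$

**Assumption A1.** With no break, for each fixed $n$ and all $t\ge0$, the block $(F_{t+1},\dots,F_{t+n})$ has a conditional density $f$ given $\mathcal G$, and $|f|_*$ is bounded by a constant depending only on $n$.

Up to a constant, a bound on $|f|_*$ is preserved by translations, rotations, fixed invertible linear maps, mixtures, marginals and products. Consequently A1 holds for $\operatorname{vec}F_t=\sum_{j\ge0}\Psi_j\zeta_{t-j}$ whenever $\Psi_0$ is invertible and the $\zeta_t$ are i.i.d., independent of the noise, with density at most $c_0(1+\|x\|)^{-k_1k_2-c_1}$. Finite variance is not required.

**Assumption A2.** (i) $\widehat Q_1$ and $\widehat Q_2$ have $k_1$ and $k_2$ orthonormal columns. On an event $\mathcal E\in\mathcal G$ with $P(\mathcal E)\to1$, we have $\sigma_{k_i}(\widehat Q_i'Q_i)\ge1/c_0$ for $i=1,2$, and $1/c_0\le\widehat s_{ij}/s_{ij}\le c_0$ for all $i,j$. (ii) The matrices $\xi_t=\widehat Q_1'E_t\widehat Q_2$, $t\ge1$, are uniformly tight, with or without a break.

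The loading condition in (i) holds for any consistent estimator, such as that of Yu et al. (2022). Part (ii) holds if $E_t$ is centred and independent of the data used for $\widehat Q_1,\widehat Q_2$, and the covariance of $\operatorname{vec}E_t$ has bounded eigenvalues. By coupling, independence can be replaced by uniform $\beta$-mixing if only the first half of a growing training sample is used.

## Appendix B Technical lemmas and proofs

Free sets are defined for any non-empty $\mathcal M\subset\mathbb R^N$ as in Section 2.

**Lemma B.1.** *Fix a non-empty semialgebraic set $\mathcal M\subset\mathbb R^N$. For $\epsilon_e>0$, let $\mathcal T=\mathcal M+\prod_e[-\epsilon_e,\epsilon_e]$. If $F$ has density $f$, then for every $w\in\mathbb R^N$,*
$$P(F+w\in\mathcal T)\le c_0|f|_*\max_{I\text{ free}}\prod_{e\notin I}(\epsilon_e\wedge1),$$
*where $c_0$ depends only on $\mathcal M$.*

*Proof.* Replace $\mathcal M$ by its real Zariski closure, which has the same free sets. Put $\bar\epsilon_e=\epsilon_e\wedge1$. It suffices to bound the volume of $\mathcal T\cap\mathcal K$ for an arbitrary axis-parallel unit cube $\mathcal K$.

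Take a grid with spacing $\epsilon_e$ in direction $e$. If $I$ is not free, the projection of $\mathcal M$ on $\mathbb R^I$ has measure zero. After a generic shift of the grid, $\mathcal M$ therefore meets no flat $\{x_I=z\}$ with $z$ a grid point and $I$ not free.

Call a closed cell *relevant* if it meets both $\mathcal M$ and $\mathcal K+\prod_e[-\epsilon_e,\epsilon_e]$. In each relevant cell, choose a closed face of smallest dimension which meets $\mathcal M$, allowing the cell itself. Its affine hull is a grid flat $\{x_I=z\}$, so $I$ is free. Since $\mathcal M$ misses the relative boundary of this face, a whole connected component of $\mathcal M\cap\{x_I=z\}$ lies in its relative interior.

A real algebraic set in $\mathbb R^q$ defined by polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{q-1}$ components (Milnor, 1964). Each flat thus contains a bounded number of chosen faces, and each face belongs to at most $2^N$ cells. For a given $I$, at most $c_0\prod_{e\in I}\bar\epsilon_e^{-1}$ flats are involved. The number of relevant cells is therefore at most
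$$c_0\sum_{I\text{ free}}\prod_{e\in I}\bar\epsilon_e^{-1}.$$
Their threefold dilations cover $\mathcal T\cap\mathcal K$, and each meets $\mathcal K$ in volume at most $3^N\prod_e\bar\epsilon_e$. ∎

**Lemma B.2.** *Let $F$ have a fixed law on $\mathcal M_n$ under which $F_I$ has a density for every free $I$. Let $Y_e=F_e+\zeta_e/s_e$, where $s_e\ge1$ and $\zeta$ is an independent standard Gaussian vector. For each $\delta>0$ there is a constant $K$, not depending on the strengths, with the following property. After removing mass at most $\delta$, the law $\mu_1$ of $Y$ has density at most $KV_n$ and is carried by*
$$\mathcal S_K=\{y:\ |y_e-y^0_e|\le K/s_e\text{ for all }e,\text{ for some }y^0\in\mathcal M_n\text{ with }\|y^0\|\le K\}.$$
*In particular, with $\mu_0=\bigotimes_eN(0,1+s_e^{-2})$, there is a constant $K_\delta$ such that*
$$\mu_1(\mathcal D)\le K_\delta V_n\,\mu_0(\mathcal D)+\delta\quad\text{for every Borel set }\mathcal D. \tag{B.1}$$

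*Proof.* Let $I$ attain (2.2), and let $f_I$ be the density of $F_I$. There are finitely many possible $I$. Hence, for large $K$, the event
$$\Omega=\{f_I(F_I)\le K,\ \|F\|\le K,\ \|\zeta\|\le K\}$$
has probability at least $1-\delta$. On $\Omega$ we have $Y\in\mathcal S_K$. With $\varphi\le1$ the standard normal density, the density of $Y$ restricted to $\Omega$ is at most
$$E\Big[1\{f_I(F_I)\le K\}\prod_es_e\varphi\big(s_e(y_e-F_e)\big)\Big]\le K\prod_{e\notin I}s_e=KV_n .$$
The density of $\mu_0$ is uniformly bounded below on $\mathcal S_K$, which gives (B.1). ∎

The hypothesis on $F$ holds whenever the parameters of $\mathcal M_n$ have a density. Indeed, for free $I$, the map from the parameters to $F_I$ is a submersion almost everywhere.

**Proof of Lemma 1.** The parametrisation has at most $k_1^2+k_2^2+n(k_1k_2-1)$ parameters, which gives the first claim. If $d_{n+1}>0$, a free set for $\mathcal M_{n+1}$ omits some coordinate, say at date $u$. Deleting date $u$ leaves a free set for $\mathcal M_n$ and divides the product in (2.2) by at least $s_{\min}$. ∎

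**Proof of Theorem 1.** (i) For generic $A,B$, the space $A\mathcal L_{a,b}B'$ equals $A_U\mathcal L_{a,b}B_W'$ for some
$$A_U=\begin{pmatrix}I_a&0\\U&I\end{pmatrix},\qquad B_W=\begin{pmatrix}I_b&0\\W&I\end{pmatrix}.$$
We may therefore compute free sets from the parametrisation
$$\psi(U,W,G)=\left(A_U\begin{pmatrix}G_u&0\\0&0\end{pmatrix}B_W'\right)_{u\le n}.$$

Call a set $\mathcal Y$ of coordinates a *down-set* if $(i,j,u)\in\mathcal Y$ implies $(i',j',u')\in\mathcal Y$ for all $i'\le i$, $j'\le j$ and $u'\le n$. The matrices $A_U$ and $B_W$ are unit lower triangular. Hence the $\mathcal Y$-coordinates of $(A_UF_uB_W')_u$ are an invertible linear function of the $\mathcal Y$-coordinates of $(F_u)_u$. Also,
$$\psi(U_0+U,W_0+W,G)=A_{U_0}\psi(U,W,G)B_{W_0}' .$$
It follows that the rank of the Jacobian rows indexed by a down-set does not depend on $(U,W)$. At $U=W=0$ the differential is
$$\begin{pmatrix}\dot G_u&G_u\dot W'\\ \dot UG_u&0\end{pmatrix}_{u\le n}. \tag{B.2}$$

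Let $I^*$ consist of:

- all coordinates with $i\le a$ and $j\le b$;
- for each $i>a$, the first $a_n$ coordinates $(i,j,u)$ in the lexicographic order of $(j,u)$;
- for each $j>b$, the first $b_n$ coordinates $(i,j,u)$ in the lexicographic order of $(i,u)$.

For generic $G$, any $a_n$ of the $nb$ columns of the $G_u$ are independent, and so are any $b_n$ of their $na$ rows. Different rows of $\dot U$ and $\dot W$ enter disjoint sets of coordinates in (B.2). Thus $I^*$ is free, and every down-set $\mathcal Y$ has generic rank $|I^*\cap\mathcal Y|$. In particular, $|I\cap\mathcal Y|\le|I^*\cap\mathcal Y|$ for every free $I$.

The sets $\mathcal Y_x=\{e:\ln s_e>x\}$ are down-sets, and
$$\sum_{e\in I}\ln s_e=\int_0^\infty|I\cap\mathcal Y_x|\,dx .$$
Hence $I^*$ attains (2.2). The $l$-th coordinate chosen in row $i>a$ has column index $\lceil l/n\rceil$, and symmetrically for columns. This gives both formulas.

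(ii) For generic $A,B$, we have $A\mathcal L_\circ B'=\{F:x'Fy=0\}$ with $x_{k_1}=y_{k_2}=1$. Take as parameters $x$, $y$ and all entries other than the $n$ corner entries $(F_u)_{k_1k_2}$. Each corner entry is then determined by $x'F_uy=0$. Its gradient in $(x,y)$ is minus the vector
$$\big((F_uy)_{i<k_1},\ (F_u'x)_{j<k_2}\big).$$
These are $n$ unrestricted vectors in $\mathbb R^{k_1+k_2-2}$. A maximal free set therefore consists of all non-corner entries and $n\wedge(k_1+k_2-2)$ corner entries. It omits only entries of strength $s_{\min}$, so it attains (2.2). ∎

**Proof of Theorem 2.** (i) Condition on $\mathcal G$ and work on $\mathcal E$. With $H_i=\widehat Q_i'Q_i$,
$$Z_u=H_1\operatorname{diag}(\rho)F_u\operatorname{diag}(\gamma)H_2'+\xi_u . \tag{B.3}$$
The set $\mathcal M_n$ is invariant under invertible left and right multiplications, and $H_1^{-1},H_2^{-1}$ are bounded. So $D_{n,t}\le x$ implies that the factor block, plus a $\mathcal G$-measurable shift, lies in the tube of Lemma B.1 with $\epsilon_e=c_0(1+x)/s_e$. The maximum in that lemma is attained at a maximal free set, which omits $d_n$ coordinates. Thus
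$$P(D_{n,t}\le x\mid\mathcal G)\le c_0(1+x)^{d_n}/V_n\qquad(x\ge0).$$

If $d_n=0$, (3.2) cannot hold once $\eta<T$. Otherwise, since $\widehat V_n$ is $\mathcal G$-measurable and at most $c_0V_n$, the event (3.2) has conditional probability at most $c_0\eta/T$. Summing over dates, patterns and $n$ proves (i).

(ii) For $t^*<u\le t^*+n$, the first terms in (B.3) form a point of $\mathcal M_n$. Hence $D_{n,t^*+n}^2\le\sum_u\|\xi_u\|^2=O_P(1)$, while the right side of (3.2) diverges. By (i), an alarm up to $t^*$ has vanishing probability.

It remains to justify (3.1). By the Eckart–Young theorem, each of its two terms is at most $D_{n,t}^2$. Conversely, let $\Pi_1,\Pi_2$ project on the leading $a$ and $b$ eigenvectors of the two matrices in (3.1). Then $(\Pi_1Z_u\Pi_2)_u\in\mathcal M_n$, and
$$\|Z_u-\Pi_1Z_u\Pi_2\|^2\le\|(I-\Pi_1)Z_u\|^2+\|Z_u(I-\Pi_2)\|^2 .$$
So (3.1) is within constant factors of $D_{n,t}^2$, and both arguments apply to it. ∎

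**Proof of Theorem 3.** Let $Y$ collect the variables $(Q_1'X_uQ_2)_{ij}/s_{ij}$ for $t^*<u\le t^*+n$. All other data up to $t^*+n$, together with any randomisation, are independent of $Y$ and have the same law under $P_{t^*}$ and $P_\infty$. The two laws of $Y$ are $\mu_1$ and $\mu_0$ of Lemma B.2. Applying (B.1) with the other data fixed, and then averaging, gives
$$P_{t^*}(t^*<\widetilde t\le t^*+n)\le K_\delta V_n\,P_\infty(t^*<\widetilde t\le t^*+n)+\delta .$$
The probabilities on the right sum to at most $n$ over $t^*$. The average in the theorem is thus at most $nK_\delta V_n/(T-n+1)+\delta$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 4.** (i) Fix a small $\delta>0$. Stop at the first $t\ge n+k_2$ at which all of the following hold:

- (a) $\sigma_{a+1}([Z_{t-n+1},\dots,Z_t])\le s^\delta$;
- (b) $\sigma_{r_0}(Z_u)\ge s^{1-\delta}$ for each $t-n<u\le t$;
- (c) the vertical stack of the $k_2$ matrices $Z_u$ preceding this window has $\sigma_{k_2}\ge s^{1-\delta}$.

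Write $Z_u=sHF_uB_u+\xi_u$, where $H=\widehat Q_1'R/\sqrt{p_1}$ and $B_u=C_u'\widehat Q_2/\sqrt{p_2}$ are $\mathcal G$-measurable.

Suppose that there is no row break. Outside an event of vanishing probability, $\mathcal E$ holds and $\|F_u\|,\|\xi_u\|\le s^\delta$ for all $u\le T$. Then (b) forces $\sigma_{r_0}(B_u)\ge s^{-3\delta}$ throughout the window. If $C_u$ is constant over all $n+k_2$ dates involved, (c) forces $\sigma_{k_2}(B_u)\ge s^{-3\delta}$. Put $r=k_2$ for such $t$, and $r=r_0$ for the other dates, of which there are at most $(n+k_2)J$.

Consider a window in which $\sigma_r(B_u)\ge s^{-3\delta}$ for all $u$. There are $\mathcal G$-measurable $k_2\times r$ matrices $W_u$, of norm at most $c_0s^{3\delta}$, such that $O_u=B_uW_u$ has orthonormal columns. We have
$$s^{-1}H^{-1}Z_uW_u=F_uO_u+s^{-1}H^{-1}\xi_uW_u .$$
So (a) places a $\mathcal G$-measurable shift of the $k_1\times nr$ matrix $[F_uO_u]_u$ within $c_0s^{4\delta-1}$ of a matrix of rank at most $a$. The conditional density of $[F_uO_u]_u$ has bounded $|\cdot|_*$, being a marginal of a rotation of the density in A1. Lemma B.1 and Theorem 1 bound the probability of (a) by $c_0s^{-(1-4\delta)\ell(nr-a)}$. The false alarm probability is therefore at most
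$$c_0Ts^{-(1-4\delta)\ell(nk_2-a)}+c_0Js^{-(1-4\delta)\ell(nr_0-a)}+o(1),$$
which vanishes for small $\delta$.

Under a regular break, (a) and (b) hold at $t^*+n$ with probability tending to one, by tightness. So does (c), because Lemma B.1 shows that the stack of $k_2$ pre-break factor matrices has $P(\sigma_{k_2}\le x)\le c_0x$.

(ii) If $\ell(nk_2-a)<h$, apply Theorem 3. Since $g\le h$, the only remaining case is $a<k_2$ and $\ell a(n-1)<g$.

Put $t_l=l(n+k_2)$ for $1\le l\le J'=\lfloor(J\wedge T)/(n+k_2)\rfloor-1$. For $t_l<u\le t_l+n$, let $C_u=C\Pi_u$, where the $\Pi_u$ are independent uniform projections of rank $a$ in $\mathbb R^{k_2}$. At other dates let $C_u=C$. This defines a mixture $\bar P_\infty$ of admissible laws with no row break. Let $\bar P_l$ agree with it up to $t_l$, and then have $C_u=C$ and a benchmark row break at $t_l$. That break is regular.

We bound from below the density of $F_u\Pi_u+\zeta_u/s$ near a matrix $y^0$ of rank at most $a$ and norm at most $K$. Choose a projection $\Pi^0$ of rank $a$ with $y^0\Pi^0=y^0$. The Grassmannian has dimension $a(k_2-a)$, so
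$$P(\|\Pi_u-\Pi^0\|\le1/s)\ge c_1s^{-a(k_2-a)},\qquad P\big(\|(F_u-y^0)\Pi_u\|\le1/s\mid\Pi_u\big)\ge c_1s^{-k_1a}.$$
On both events, $\|F_u\Pi_u-y^0\|\le(K+1)/s$. At distance $O(1/s)$ from $y^0$, the density is therefore at least
$$c_1s^{k_1k_2-a(k_2-a)-k_1a}=c_1s^{\ell(k_2-a)},$$
with $c_1$ depending on $K$.

Hence, under $\bar P_\infty$, the block $Y$ following $t_l$ has density at least $c_1s^{n\ell(k_2-a)}$ on $\mathcal S_K$. Since $V_n=s^{\ell(nk_2-a)}$, Lemma B.2 and the argument for Theorem 3 give
$$\bar P_l(t_l<\widetilde t\le t_l+n)\le K_\delta s^{\ell a(n-1)}\bar P_\infty(t_l<\widetilde t\le t_l+n)+\delta .$$
The events on the right are disjoint, and $J'=s^{g+o(1)}$. The average of the left side over $l$ therefore tends to zero. Some $l$ and some realisation of the $\Pi_u$ do no better than this average. ∎

**Proof of Theorem 5.** The variable $\Lambda$ has a positive density on $(0,\infty)$, and $E\Lambda^{-1}=\infty$. Hence $v$ exists and is unique. Put $\beta=-\ln(1-\alpha)$.

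*Step 1: the likelihood ratio.* Let $Z$ be the $k_1\times\nu$ concatenation of $n$ consecutive matrices $Q_1'X_uQ_2$. Its columns are independent Gaussian vectors, with covariance $(1+s^2)I$ before the break and $I+s^2\Pi$ after it. Let $P_1$ be the post-break law with $\Pi$ uniform. Then
$$\Lambda_s:=s^{-d}\frac{dP_1}{dP_\infty}=s^{-d}(1+s^2)^{\ell\nu/2}\,E_\Pi\exp\Big\{-\frac{s^2}{2(1+s^2)}\operatorname{tr}\big((I-\Pi)ZZ'\big)\Big\}.$$
This depends only on the eigenvalues of $ZZ'$, so its post-break law is the same for every true $\Pi$.

Write these eigenvalues as $s^2x_1\ge\dots\ge s^2x_a\ge y_1\ge\dots\ge y_\ell$. Realise $Z$ as the vertical stack of $\sqrt{1+s^2}\,G_1$ and $G_2$, with $G_1,G_2$ standard Gaussian. By taking a Schur complement, $x$ and $y$ converge almost surely to the eigenvalues of
$$G_1G_1'\qquad\text{and}\qquad G_2\big(I-G_1'(G_1G_1')^{-1}G_1\big)G_2' .$$
These are independent Wishart matrices with $\nu$ and $\nu-a$ degrees of freedom.

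In the eigenbasis of $ZZ'$, represent the range of $I-\Pi$ as the column span of $(W',I_\ell)'$. The $a\times\ell$ matrix $W$ has the matrix Cauchy density (Gupta and Nagar, 2000, Chapter 4)
$$g_0\det(I+W'W)^{-k_1/2},\qquad g_0=\pi^{-a\ell/2}\prod_{j\le\ell}\frac{\Gamma((a+j)/2)}{\Gamma(j/2)}.$$
The trace in $\Lambda_s$ equals
$$\operatorname{tr}\big\{(I+W'W)^{-1}\big(s^2W'\operatorname{diag}(x)W+\operatorname{diag}(y)\big)\big\}.$$
Where $\sigma_1(W)>1$ it is at least $s^2x_a/2$, so that region is exponentially negligible. Elsewhere it is at least $x_a\|sW\|^2/2$. Substituting $W=w/s$ and using dominated convergence,
$$\Lambda_s-g_0(2\pi)^{a\ell/2}\,e^{-\sum_jy_j/2}\prod_ix_i^{-\ell/2}\to0 .$$
By Bartlett's decomposition, $\Lambda_s\to\Lambda$ in law under $P_1$.

*Step 2: attainment.* Fix $v'>v$, and stop when $\Lambda_s$, computed on the last $n$ observations, exceeds $v'$. By Step 1,
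$$TP_\infty(\Lambda_s>v')=Ts^{-d}E_1[\Lambda_s^{-1}1\{\Lambda_s>v'\}]\to\beta'<\beta .$$
We use the local lemma (Alon and Spencer, 2016, Lemma 5.1.1). It states that if each of $T$ events is independent of the family of all but at most $\Delta$ others, and has probability at most $x(1-x)^\Delta$, then none occurs with probability at least $(1-x)^T$. Take $\Delta=2n$ and $x=\beta''/T$, with $\beta'<\beta''<\beta$. The rule then has level at most $\alpha$ for large $s$.

The window ending at $t^*+n$ is independent of $\{\widetilde t>t^*\}$. The conditional detection probability is therefore at least $P_1(\Lambda_s>v')$, which tends to $P(\Lambda>v')$. Let $v'\downarrow v$.

*Step 3: the converse.* For a rule of level $\alpha$, let $q_t=P_\infty(\widetilde t=t\mid\widetilde t\ge t)$. Then $\sum_{t\le T}q_t\le\beta$. Fix $\delta>0$. At most $T/(1+\delta)$ dates have $q_t>(1+\delta)\beta/T$, and at most $T/M$ have $q_t>M\beta/T$. For a large constant $M$ there is thus a $t^*$ with
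$$q_{t^*+n}\le(1+\delta)\beta/T,\qquad q_{t^*+j}\le M\beta/T\quad(1\le j<n).$$

Place the break at this $t^*$, take $\Pi$ uniform, and condition on $\widetilde t>t^*$. The coordinates $(U,G)$ from the proof of Theorem 1 have a density, so Lemma B.2 applies. Since $V_{n-1}/T\to0$ when $n\ge2$, (B.1) shows that stopping before $t^*+n$ has vanishing probability.

For the event $\mathcal D=\{\widetilde t=t^*+n\}$, still conditionally,
$$P_1(\mathcal D)=vs^dP_\infty(\mathcal D)+E_1[(1-v/\Lambda_s)1_{\mathcal D}]\le vs^dq_{t^*+n}+E_1(1-v/\Lambda_s)_+ .$$
By the definition of $v$, the upper limit of the right side is at most
$$v(1+\delta)\beta/\kappa+P(\Lambda>v)-v\beta/\kappa .$$
The infimum over $\Pi$ is at most the average over $\Pi$. Letting $\delta\downarrow0$ completes the proof. ∎
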